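# The Best Expert Versus a Predictor Who Reads Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the prediction of $\ell$ bits with $n$ experts when the predictor sees the advice on the next $k$ terms. For large $\ell$ and $2\le n\le \exp(\ell^{1/100})$, we prove that the minimax gap exceeds the coin-tossing lower bound by $\sqrt{\ell/\ln n}\; n^{-k/(2\ell-k)}$, up to factors polylogarithmic in $n$ and an additive $O(\ell^{-1/25})$. When $n=\ell$ and $k$ is a fixed fraction of $\ell$, the coin-tossing bound is therefore exact up to $o(1)$ if that fraction is above $2/3$, and too small by a power of $n$ if it is below $2/3$. For advice known entirely in advance, this answers a question of Chen and Ding up to an additive $o(1)$.

**Key words.** Online prediction, expert advice, lookahead, Gaussian comparison.

## 1 Introduction

In *online prediction using expert advice*, a predictor and $n$ experts guess the terms of a sequence $\sigma\in\{0,1\}^\ell$, one at a time. A sequence of guesses $x\in[0,1]^\ell$ has loss $L(x,\sigma)=\sum_j|x_j-\sigma_j|$. Let $\Gamma=(\gamma_1,\dots,\gamma_n)$ list the guesses of the experts, and let $\tau_{\mathcal A}(\sigma,\Gamma)$ be those of a deterministic strategy $\mathcal A$. The worst *gap*, or regret, of $\mathcal A$ is

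$$G_{\mathcal A}(n,\ell)=\sup_{\sigma,\Gamma}\Big(L(\tau_{\mathcal A}(\sigma,\Gamma),\sigma)-\min_i L(\gamma_i,\sigma)\Big).$$

Chen and Ding [6] contrast two predictors. One sees only the current advice, and the other is handed all of $\Gamma$ at the start. These are the cases $k=1$ and $k=\ell$ of the following model.

**Assumption 1.1** *The predictor knows $\ell$. When predicting $\sigma_j$, it knows $\sigma_1,\dots,\sigma_{j-1}$ and the advice of all experts on the first $\min\{\ell,j+k-1\}$ terms.*

Write $V_k(n,\ell)=\inf_{\mathcal A}G_{\mathcal A}(n,\ell)$ under Assumption 1.1. By Lemma 2.1, this number is unchanged if the experts are restricted to $\{0,1\}$.

Let $S_m$ denote a sum of $m$ independent uniform signs. Experts who toss independent fair coins give

$$V_k(n,\ell)\ \ge\ G(n,\ell):=\tfrac12\,E\max_{1\le i\le n}S_\ell^{(i)},\tag{1.1}$$

where the $S^{(i)}_\ell$ are independent copies of $S_\ell$. This argument appears in [3], and both theorems of [6] are lower estimates of $G(n,\ell)$. Orabona and Pál [13] gave further non-asymptotic estimates for independent walks. From above, exponential weights give $V_k(n,\ell)\le\sqrt{(\ell/2)\ln n}$; see [4].

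Chen and Ding ask for the value of the game when $n=\ell$. There the two bounds differ by an amount of order $\sqrt{n/\ln n}\,\ln\ln n$. We determine how far (1.1) can be improved by choosing the experts differently. Put

$$\rho=\frac{k}{2\ell-k},\qquad T=1+\rho\ln n,\qquad M_n=E\max_{1\le i\le n}Z_i,$$

where the $Z_i$ are independent standard normal variables. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\ell_0$ is a sufficiently large absolute constant.

**Theorem 1.1** *If $\ell\ge\ell_0$, $2\le n\le\exp(\ell^{1/100})$ and $1\le k\le\ell$, then*

$$V_k(n,\ell)\ \le\ G(n,\ell)+C\,T^3\sqrt{\frac{\ell}{\ln n}}\;n^{-\rho}+C\ell^{-1/25}.$$

A construction shows that the exponent $\rho$ is the correct one.

**Theorem 1.2** *If $\ell\ge\ell_0$, $2\le n\le\exp(\ell^{1/100})$ and $1\le k\le\ell$, then*

$$V_k(n,\ell)\ \ge\ G(n,\ell)+\frac cT\sqrt{\frac{\ell}{\ln n}}\;n^{-\rho}.$$

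For $n=\ell$, the two theorems give a threshold.

**Corollary 1.1** *Fix $\alpha\in(0,1]$, put $k=\lceil\alpha n\rceil$, and let $n\to\infty$.*

*(i) If $\alpha>2/3$, then $V_k(n,n)=G(n,n)+o(1)=\frac12\sqrt n\,M_n+o(1)$.*

*(ii) If $\alpha<2/3$, then $V_k(n,n)-G(n,n)=n^{(2-3\alpha)/(4-2\alpha)+o(1)}$.*

**Proof.** We have $\frac12-\rho\to\frac{2-3\alpha}{4-2\alpha}$ and $1\le T\le1+\ln n$. Apply the two theorems. The last equality in (i) follows from Lemma 2.4. ∎

**Further remarks on the theorems.**

(a) Let $\ell\to\infty$, with $n$ and $k$ in the range of the theorems. Since $n^{-\rho}=e^{1-T}$, we have $V_k(n,\ell)-G(n,\ell)=o(\sqrt{\ell/\ln n})$ if and only if $k\ln n/\ell\to\infty$.

(b) The closest earlier result to Theorem 1.1 is Mulgund's solution of the simplex mean width conjecture [12]: every Gaussian vector with $n$ standard normal coordinates has expected maximum at most $\sqrt{n/(n-1)}\,M_n$. Together with the usual replacement of signs by normal variables [5], this determines $V_n(n,n)$ up to $O(n^{1/4}(\ln n)^{3/4})$. It does not cover $k<\ell$, where the advice reacts to the outcomes.

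(c) The central limit theorem of Fang, Koike, Liu and Zhao [9] has a better rate than that replacement argument. However, it needs a nondegeneracy condition, and its rate corresponds here to a polylogarithmic error. We obtain a vanishing error from a one-sided comparison, Lemma 4.3, which holds for every sign matrix.

(d) Correlated experts have been used before. Two opposite experts go back to Cover [8]. In the closely related game where the adversary assigns losses directly, Kobzar, Kohn and Wang [10] use balanced random signs, which gain a factor $1+\Theta(1/n)$ over independent ones as $\ell\to\infty$. The long-horizon limit of that game has been solved for $n\le5$; see [2]. Our construction uses opposite pairs, selected by their scores at a suitable earlier time.

(e) Advice known in advance corresponds to the offline, or transductive, model of [1]. Also, by Lemma 2.1, $\ell/2-V_k(n,\ell)$ is the least expected distortion of an $n$-word source code for fair bits whose decoder sees the source with lag $k$. See [11, 16] for such codes and their relation to prediction.

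**Remaining questions.** We do not know the correct power of $T$, and our bounds do not decide whether $V_k(n,n)-G(n,n)$ tends to zero when $\alpha=2/3$. The exact value of $V_n(n,n)$ is also not determined here.

Section 2 collects the tools. Section 3 gives the construction for Theorem 1.2, and Section 4 proves Theorem 1.1.

## 2 Preliminaries

We first remove the predictor from the problem by a standard minimax argument; compare [3, 4, 8]. Let $\varepsilon_1,\dots,\varepsilon_\ell$ be independent uniform signs. A *$k$-schedule* is an $n\times\ell$ matrix $(a_{ij})$ of signs whose $j$th column is a function of $\varepsilon_1,\dots,\varepsilon_{j-k}$. Its first $k$ columns are constant. The *score* of expert $i$ after $m$ terms is $\sum_{j\le m}a_{ij}\varepsilon_j$.

**Lemma 2.1** *Whether the advice lies in $[0,1]$ or in $\{0,1\}$,*

$$2V_k(n,\ell)=\max_{k\text{-schedules}}E\max_i\sum_{j=1}^\ell a_{ij}\varepsilon_j .$$

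**Proof.** Apply $x\mapsto2x-1$ to the outcomes, the advice and the predictions, and call the results $\varepsilon_j$, $a_{ij}$ and $q_j$. Twice the gap is

$$\max_i\sum_ja_{ij}\varepsilon_j-\sum_jq_j\varepsilon_j.$$

Against a $k$-schedule, $q_j$ is a function of $\varepsilon_1,\dots,\varepsilon_{j-1}$, so $Eq_j\varepsilon_j=0$. This proves "$\ge$".

For the converse, define

$$W_j(x)=\sup E\max_i\Big(x_i+\sum_{r>j}a_{ir}\varepsilon_r\Big).$$

Here the columns with $r\le j+k-1$ are held at their announced values, and each later column $r$ ranges over the $[-1,1]^n$-valued functions of $\varepsilon_{j+1},\dots,\varepsilon_{r-k}$. The function $W_j$ is known when $\sigma_j$ is predicted, and it is 1-Lipschitz in the maximum norm.

If $x$ is the score vector after $j-1$ terms and $a$ is the $j$th column, play

$$q_j=\tfrac12\big(W_j(x+a)-W_j(x-a)\big)\in[-1,1].$$

For either outcome,

$$W_j(x+\varepsilon_ja)-q_j\varepsilon_j=\tfrac12\big(W_j(x+a)+W_j(x-a)\big)\le W_{j-1}(x).$$

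The inequality holds because, in $W_{j-1}$, column $j+k-1$ is a free constant and all later columns may depend on $\varepsilon_j$. Summing over $j$ bounds twice the gap by $W_0(0)$. This is at most the stated maximum taken over $[-1,1]$-valued schedules. The expectation is convex in the finitely many values that define a schedule, so signs attain the maximum. ∎

The maximum is unchanged if schedules may also use coins independent of the $\varepsilon_j$. Note too that $V_k$ is nonincreasing in $k$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Lemma 2.2** *Let $n\ge2$.*

*(i) For $z>0$, $\ \phi(z)/(z+1)\le\Phi(-z)\le\min\{\phi(z)/z,\ \frac12e^{-z^2/2}\}$.*

*(ii) Standard normal variables $N_1,\dots,N_n$, with any joint law, satisfy $E\max_i(1+|N_i|)^r\le C(\ln n)^{r/2}$ for $1\le r\le12$.*

*(iii) For $\delta>0$, the two largest of $Z_1,\dots,Z_n$ are within $\delta$ of each other with probability at most $\delta M_n+\delta^2/2$.*

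**Proof.** Parts (i) and (ii) are standard. The complementary probability in (iii) is

$$n\int\phi(x+\delta)\Phi(x)^{n-1}dx=E\,e^{-\delta\max_iZ_i-\delta^2/2}\ge1-\delta M_n-\delta^2/2.\qquad∎$$

Stirling's formula, expanded as in [6, Lemma 4.2], gives

$$P(S_m=s)=\frac2{\sqrt m}\,\phi\Big(\frac s{\sqrt m}\Big)\exp\Big(O\Big(\frac1m+\frac{s^4}{m^3}\Big)\Big)\tag{2.1}$$

when $|s|\le m/2$ and $s\equiv m\pmod 2$. We deduce a form of the classical quantile coupling.

**Lemma 2.3** *Let $m\ge1$, and let $U$ be uniform on $[-1,1]$ and independent of $S_m$. There is a standard normal variable $N$, which is a function of $S_m+U$, such that*

$$|S_m+U-\sqrt m\,N|\le C(1+|N|)^{12}/\sqrt m .$$

*Moreover, $P(S_m>z\sqrt m)\le4\Phi(-z)$ when $m$ is large and $0\le z\le m^{1/8}$.*

**Proof.** Let $F$ be the distribution function of $Y=(S_m+U)/\sqrt m$, and put $N=\Phi^{-1}(F(Y))$. If $m$ is bounded or $|N|>m^{1/8}$, the first claim follows from $|S_m+U|\le m+1$. So let $m$ be large.

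Given $u$, let $s\equiv m\pmod2$ be nearest to $u\sqrt m$, and put $b(u)=u-s/\sqrt m$. By (2.1), the density of $Y$ on $[0,4m^{1/8}]$ is

$$\phi(u)\Big(1+u\,b(u)+O\big((1+u)^4/m\big)\Big).$$

Integrate this from $z\in[0,2m^{1/8}]$ to $4m^{1/8}$. The sawtooth $b$ has the continuous antiderivative $b^2/2\le1/(2m)$, so integration by parts bounds the contribution of $u\,b(u)$ by $C(1+z)\phi(z)/m$. The mass beyond $4m^{1/8}$ is $O(\phi(z)/m)$, both for the normal law and, by Hoeffding's inequality, for $Y$. Using symmetry, we obtain

$$|F(z)-\Phi(z)|\le C(1+|z|)^3\phi(z)/m\qquad(|z|\le2m^{1/8}).\tag{2.2}$$

For $|z|\le m^{1/8}$, take $\delta=C'(1+|z|)^3/m$ with $C'$ a large constant. On $[z-\delta,z+\delta]$, $\phi$ varies by a factor of at most 2, so (2.2) gives $F(z-\delta)<\Phi(z)<F(z+\delta)$. Taking $z=N$ proves the first claim. The second follows from (2.2), Lemma 2.2(i) and $P(S_m>z\sqrt m)\le2P(Y>z)$. ∎

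**Lemma 2.4** *For $n\ge2$ and $\ell\ge1$, $\ |2G(n,\ell)-\sqrt\ell\,M_n|\le C(\ln n)^6/\sqrt\ell$.*

**Proof.** Take independent copies $(S^{(i)},U_i,Z_i)$ of the coupling with $m=\ell$, and put $\Delta=\max_i|S^{(i)}+U_i-\sqrt\ell Z_i|$. Lemma 2.2(ii) gives $E\Delta\le C(\ln n)^6/\sqrt\ell$.

Let $A$ be the event that $\max_iS^{(i)}$ is attained more than once. Distinct values of $S^{(i)}$ differ by at least 2, so

$$0\le E\max_i(S^{(i)}+U_i)-E\max_iS^{(i)}\le P(A).$$

If $A$ occurs and $\Delta\le1$, the two largest $Z_i$ are within $4/\sqrt\ell$ of each other. Hence $P(A)\le E\Delta+4M_n/\sqrt\ell+8/\ell$. Finally, $E\max_i(S^{(i)}+U_i)$ is within $E\Delta$ of $\sqrt\ell M_n$. ∎

Our last tool concerns Gaussian vectors with unequal thresholds. Its proof uses the exponential tilt of a half-line, an idea taken from Mulgund [12], who combines it with an inequality of Milman, Nakamura and Tsuji. We argue instead by a one-dimensional reduction in the style of [15]. It needs only Prékopa's theorem [14] that marginals of log-concave functions are log-concave. Write $u_+=\max\{u,0\}$.

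**Lemma 2.5** *If $X$ is a Gaussian vector with standard normal coordinates, then for all real $u_1,\dots,u_n$,*

$$P(X_i\le u_i\text{ for all }i)\ \ge\ \exp\Big(-\sum_i\Phi(-u_i)\Big)-3\sum_ie^{-(u_i)_+^2}.$$

**Proof.** We may assume that all $u_i\ge1$, since otherwise the right side is negative. For $f\ge0$ on $\mathbb R^d$ and a standard Gaussian vector $g$, put

$$\Psi(f)=\inf_{b\in\mathbb R^d}E\big[f(g)e^{b\cdot g}\big].$$

In dimension one, write $Z$ for $g$ and put $\psi(u)=\Psi(\mathbf 1_{(-\infty,u]})\le\Phi(u)$.

*Claim.* If $u\ge1$ and $f$ is log-concave on $\mathbb R$ and positive on $(-1,1)$, then $E[f(Z);Z\le u]\ge\Psi(f)\psi(u)$.

If $f(u)=0$, then $f$ vanishes on $[u,\infty)$ and the claim is clear. Otherwise scale $f$ so that $f(u)=1$. By continuity, there is a real $b$ for which $\delta(x)=f(x)-e^{b(x-u)}$ satisfies $E[\delta(Z);Z\le u]=0$. The concave function $\ln f(x)-b(x-u)$ vanishes at $u$ and is nonnegative somewhere to the left of $u$. Thus $\delta\le0$ on $(u,\infty)$, and on $(-\infty,u]$ it changes sign at most once, from negative to positive.

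If $b\le0$, then $f\le1$ on $(u,\infty)$, while $E[f(Z)\mid Z\le u]\ge1$. Hence

$$E[f(Z);Z\le u]\ge\Phi(u)Ef(Z)\ge\psi(u)\Psi(f).$$

If $b>0$, the weight $e^{-b(x-u)}$ is decreasing, so the sign pattern gives $E[\delta(Z)e^{-b(Z-u)}]\le0$. Therefore $\Psi(f)\le e^{-bu}$, and

$$E[f(Z);Z\le u]=e^{-bu}E[e^{bZ};Z\le u]\ge\Psi(f)\psi(u).$$

This proves the claim.

Now write $X_i=e_i\cdot g$ with unit vectors $e_i$. Let $K_i$ be the intersection of the first $i$ half-spaces $\{y:e_j\cdot y\le u_j\}$, with $K_0=\mathbb R^d$. For any $b\in\mathbb R^d$, the function

$$f(x)=E\big[\mathbf 1_{K_{i-1}}(g)e^{b\cdot g}\,\big|\,e_i\cdot g=x\big]$$

is log-concave by Prékopa's theorem. It is positive on $(-1,1)$ because $K_{i-1}$ contains the unit ball, and $\Psi(f)\ge\Psi(\mathbf 1_{K_{i-1}})$. The claim therefore yields $\Psi(\mathbf 1_{K_i})\ge\Psi(\mathbf 1_{K_{i-1}})\psi(u_i)$. Since $\Psi(1)=1$,

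$$P(g\in K_n)\ge\Psi(\mathbf 1_{K_n})\ge\prod_i\psi(u_i).$$

It remains to estimate $\psi(u)$ for $u\ge1$. The convex function $b\mapsto E[e^{bZ};Z\le u]$ has value $\Phi(u)$ and derivative $-\phi(u)$ at $0$. For $b\ge0$, its second derivative is at least $E[Z^2;0\le Z\le1]>0.099$. Consequently,

$$\psi(u)\ge\Phi(u)-\frac{\phi(u)^2}{0.198}\ge\Phi(u)-0.81e^{-u^2}\ge e^{-\Phi(-u)}-e^{-u^2},$$

where the last step uses $e^{-p}\le1-p+p^2/2$ and Lemma 2.2(i). To finish, use $\prod x_i-\prod y_i\le\sum(x_i-y_i)_+$ for $x_i,y_i\in[0,1]$. ∎

## 3 Proving Theorem 1.2

Two experts are more useful to the adversary when they give opposite advice, because they are then less likely to succeed together. The benefit is appreciable only if both are in contention. We therefore select pairs by their scores, almost as late as the lookahead permits.

Assume the hypotheses of Theorem 1.2, and define $z>0$ by $n\phi(z)/z=1/16$. Then $z>1$ and $\ln n\le z^2\le2\ln(7n)$. Set

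$$t=z\sqrt\ell,\qquad w=\sqrt\ell/z,\qquad h=\lfloor w^2/2\rfloor\le\ell/2 .$$

Note that $tw=\ell$ and $w^2\ge c\ell^{0.99}$. Lemmas 2.2 and 2.3 give

$$P(S_\ell>t)\le\frac1{4n}.\tag{3.1}$$

**Lemma 3.1** *If $1\le m\le\ell$ and $0\le y\le4m/w$, then*

$$P(|S_m-y|\le w)\ge c\min\{1,w/\sqrt m\}\,e^{-y^2/(2m)} .$$

**Proof.** If $m\le w^2/8$, then $y\le w/2$, and Chebyshev's inequality gives a probability of at least $1/2$. Otherwise every $x$ with $|x-y|\le w$ satisfies

$$|x|\le\frac{12m}w\le\frac m2,\qquad \frac{x^4}{m^3}\le\frac{C\ell}{w^4}\le C,\qquad\frac{x^2}{2m}\le\frac{y^2}{2m}+8 .$$

At least $w-1$ such integers have the parity of $m$. Sum (2.1) over them. ∎

Divide the terms into three consecutive phases, of lengths

$$s=\max\{0,\ell-h-k\},\qquad r=\min\{k,\ell-h\},\qquad h.$$

Since $2s+r\ge\ell/2$, the number $\nu=t/(2s+r)$ is at most $2/w$. Put

$$q=P(|S_s-2s\nu|\le w),\qquad p=P(|S_r-r\nu|\le w).$$

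**Lemma 3.2** *We have $nq\ge c$ and $nqp^2\ge c\,n^{-\rho}/T$.*

**Proof.** We have $s\le z^2w^2$ and $r/w^2\le kz^2/\ell\le CT$. So Lemma 3.1 gives

$$q\ge\frac cz\,e^{-2s\nu^2},\qquad p^2\ge\frac cT\,e^{-r\nu^2},$$

the first bound being trivial when $s=0$. Next,

$$2s\nu^2=\frac{2st^2}{(s+\ell-h)^2}\le\frac{t^2}{2(\ell-h)}\le\frac{z^2+1}2 .$$

The definition of $z$ now gives $nq\ge c$.

Since $2s+r\ge\max\{\ell/2,\ 2\ell-k-2h\}$, we also have

$$(2s+r)\nu^2=\frac{t^2}{2s+r}\le\frac{t^2}{2\ell-k}+\frac{4ht^2}{\ell^2}\le\frac{(1+\rho)z^2}2+2 .$$

Thus $nqp^2\ge c\,e^{-\rho z^2/2}/T$. The second claim follows from $e^{-z^2/2}\ge1/(7n)$. ∎

**Proof of Theorem 1.2.** Let $b=\max\{2,\min\{n,\lfloor1/q\rfloor\}\}$, and form $\lfloor n/b\rfloor$ disjoint groups of $b$ experts. Call an expert *promising* if its score after $s$ terms is within $w$ of $2s\nu$. If a group has exactly two promising members, they form a *pair*.

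All experts toss independent fair coins, with one exception: during the last $h$ terms, the second member of each pair gives the opposite of the first member's advice. The pairs depend on the outcomes only through $\varepsilon_1,\dots,\varepsilon_s$, so this is a randomized $k$-schedule.

We first count the pairs. Lemma 3.2 gives $bq\ge\min\{nq,1/2\}\ge c$. If $b>2$, then $q\le1/b$ and $(1-q)^{b-2}\ge1/e$. The expected number of pairs is therefore at least

$$\lfloor n/b\rfloor\binom b2\frac{q^2}e\ \ge\ c\,nq.\tag{3.2}$$

Start with independent experts and introduce the exception one group at a time. Suppose the current group has a pair. Condition on all score increments except the last $h$ increments of its two members. Let $y_1,y_2$ be their scores after $\ell-h$ terms. Let $K$ be the best final score of the other experts, with $K=-\infty$ if $n=2$.

Put $F_i(u)=P(y_i+S_h\le u)$. Both members finish at or below $u$ with probability $F_1F_2$ before the change, and with probability $(F_1+F_2-1)_+$ after it. So the conditional expectation of the best score increases by

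$$\int_K^\infty\min\{F_1F_2,\ (1-F_1)(1-F_2)\}\,du\ \ge\ 0 .$$

Consider the event

$$K\le t,\qquad|y_1-t|\le2w,\qquad|y_2-t|\le2w.\tag{3.3}$$

On it, for $u\in[t,t+w]$, all of $F_i(u)$ and $1-F_i(u)$ are at least $P(S_h>3w)$. This is at least $c$ by the central limit theorem. Hence the increase is at least $cw$ on (3.3).

To bound the probability of (3.3), condition only on which two members of the group form its pair. Then $y_1$, $y_2$ and $K$ are independent. Since $2s\nu+r\nu=t$, each $y_i$ is within $2w$ of $t$ with probability at least $p$. An expert outside the group has final score distributed as $S_\ell$. Any further member of the group has this law conditioned on an event of probability $1-q\ge1/2$. By (3.1), $K\le t$ with probability at least $1/2$. So (3.3) has conditional probability at least $p^2/2$.

Summing over the groups and using Lemma 2.1, (3.2) and Lemma 3.2, we get

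$$2V_k(n,\ell)-2G(n,\ell)\ge c\,w\,nqp^2\ge\frac cT\sqrt{\frac\ell{\ln n}}\;n^{-\rho}.\qquad∎$$

## 4 Proving Theorem 1.1

After $\ell-k$ terms, all the remaining advice is fixed. We replace the remaining outcomes by normal variables and then apply Lemma 2.5.

The replacement uses the smoothed maximum and interpolation familiar from [5, 7]. The additional step is to control the fourth-order error by two Gaussian integrations by parts, of the kind used for spin glasses, and to absorb most of what remains by increasing the smoothing.

Fix $n\ge2$, $x\in\mathbb R^n$ and $a_1,\dots,a_n\in\{-1,1\}^k$. For $y\in\mathbb R^k$ and $\beta>0$, define

$$f(y,\beta)=\frac1\beta\ln\sum_ie^{\beta(x_i+a_i\cdot y)},\qquad\pi_i=e^{\beta(x_i+a_i\cdot y-f(y,\beta))},$$

$$\mu_j=\sum_i\pi_ia_{ij},\qquad v_j=1-\mu_j^2,\qquad Q=1-\sum_i\pi_i^2,\qquad R=\sum_jv_j(1-3\mu_j^2).$$

The $\pi_i$ sum to 1, and a bar will denote an average with these weights. Let $d(i,i')$ be the Hamming distance between $a_i$ and $a_{i'}$. Summing over ordered pairs,

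$$v_j=2\sum_{i,i':\,a_{ij}\ne a_{i'j}}\pi_i\pi_{i'}\le2Q.\tag{4.1}$$

For a direction $e\in\mathbb R^k$, put $\xi_h=a_h\cdot e$. Differentiation in $y$ gives

$$\partial_e\pi_h=\beta\pi_h(\xi_h-\bar\xi),\qquad\partial_e\bar\xi=\beta\big(\overline{\xi^2}-\bar\xi^{\,2}\big).\tag{4.2}$$

In the next two lemmas, $y=\sqrt t\,g+y^0$, where $t>0$, $y^0$ is fixed and $g$ is standard Gaussian in $\mathbb R^k$. For a smooth $F$ that is bounded together with its derivatives, integration by parts gives

$$t\,E\,\partial_e^2F(y)=E\Big[F(y)\big((e\cdot g)^2-|e|^2\big)\Big].\tag{4.3}$$

For a triple $(i,i',h)$, let $b_1,b_2,b_3$ count the coordinates in which $a_i$, $a_{i'}$, $a_h$, respectively, differs from both of the other two. Put

$$B=\sum_{i,i',h}\pi_i\pi_{i'}\pi_h\,b_1b_2 .$$

**Lemma 4.1** $\ EB\le Ck\ln n/(\beta^2t)$.

**Proof.** Take $e=a_i$, so that $\xi_h=k-2d(i,h)$. By (4.2),

$$\partial_{a_i}^2\pi_i=4\beta^2\pi_i\Big(2\Big(\sum_h\pi_hd(i,h)\Big)^2-\sum_h\pi_hd(i,h)^2\Big).$$

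We have $d(i,i')=b_1+b_2$ and $d(i,h)=b_1+b_3$. Also, $b_1,b_2,b_3$ are exchangeable under the weights $\pi_i\pi_{i'}\pi_h$. Hence

$$\sum_i\partial^2_{a_i}\pi_i=4\beta^2\sum_{i,i',h}\pi_i\pi_{i'}\pi_h\Big(2(b_1+b_2)(b_1+b_3)-(b_1+b_2)^2\Big)=16\beta^2B .$$

By (4.3) and Lemma 2.2(ii), $16\beta^2t\,EB\le E\max_i(a_i\cdot g)^2\le Ck\ln n$. ∎

**Lemma 4.2** *For every $D>0$,*

$$ER\le2D\,EQ+\frac C{\beta^2t}\Big(1+\frac{k\ln n}D\Big).$$

**Proof.** Fix $(i,i')$ with $d=d(i,i')>0$, and let $I$ be the set of coordinates where $a_i$ and $a_{i'}$ differ. Take $e=(a_i-a_{i'})/(2d)$. Then

$$|e|^2=\frac1d,\qquad\xi_i=1,\qquad\xi_{i'}=-1,\qquad\xi_h=\frac{b_2-b_1}d,\qquad\bar\xi=\frac1d\sum_{j\in I}a_{ij}\mu_j .$$

The Cauchy–Schwarz inequality gives $d\,\bar\xi^{\,2}\le\sum_{j\in I}\mu_j^2$, and (4.2) gives

$$\partial_e^2(\pi_i\pi_{i'})=\beta^2\pi_i\pi_{i'}\big(6\bar\xi^{\,2}-2\overline{\xi^2}\big).$$

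Therefore

$$\begin{aligned}2\pi_i\pi_{i'}\sum_{j\in I}(1-3\mu_j^2)&\le2\pi_i\pi_{i'}\,d\,\big(1-3\bar\xi^{\,2}\big)\\&=2\pi_i\pi_{i'}\,d\,\big(1-\overline{\xi^2}\big)-\frac d{\beta^2}\,\partial_e^2(\pi_i\pi_{i'}).\end{aligned}\tag{4.4}$$

By (4.3), the last term, including its minus sign, has expectation at most $E[\pi_i\pi_{i'}]/(\beta^2t)$. For the other term, use

$$d(1-\xi_h^2)=\frac{4b_1b_2}{b_1+b_2}\le2\sqrt{b_1b_2}\le D+\frac{b_1b_2}D .$$

Now sum (4.4) over the pairs with $d>0$. By (4.1), the left sides add up to $R$. Thus

$$ER\le2D\,EQ+\frac{2\,EB}D+\frac1{\beta^2t},$$

and Lemma 4.1 finishes the proof. ∎

**Lemma 4.3** *There is an absolute constant $C_0\ge1$ with the following property. Let $\theta\ge C_0k^{1/6}$ and $\eta\ge12\theta\ln n$. Let $\varepsilon$ be uniform on $\{-1,1\}^k$, and let $Z_1,\dots,Z_n$ be independent standard normal variables, independent of $g$. Then*

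$$\begin{aligned}E\max_i(x_i+a_i\cdot\varepsilon)\le{}&E\max_i(x_i+a_i\cdot g+\eta Z_i)\\&+C(1+\ln k)\Big(\frac1\theta+\frac{k\ln n}{\theta^5}\Big)+2\theta ne^{-\eta/(2\theta)} .\end{aligned}$$

**Proof.** Take $\varepsilon$ and $g$ independent. For $0\le t\le1$, put

$$y=\sqrt t\,g+\sqrt{1-t}\,\varepsilon,\qquad\beta=\frac1{\theta(1+t)},\qquad J(t)=Ef(y,\beta).$$

Then $J(0)\ge E\max_i(x_i+a_i\cdot\varepsilon)$. We bound $J'$ from below on $(0,1)$.

The derivative of $f$ with respect to $1/\beta$ is $-\sum\pi_i\ln\pi_i\ge Q$. Hence

$$J'(t)\ge\theta\,EQ+\frac12\sum_jE\Big[\Big(\frac{g_j}{\sqrt t}-\frac{\varepsilon_j}{\sqrt{1-t}}\Big)\partial_jf\Big].$$

From $\partial_jf=\mu_j$ and $\partial_j\mu_j=\beta v_j$, we obtain

$$\partial_j^4f=-2\beta^3v_j(1-3\mu_j^2),\qquad|\partial_j^6f|\le C\beta^5v_j,\qquad|\partial_jv_j|\le2\beta v_j .$$

As $\beta\le1$, moving $y_j$ by at most 2 changes $v_j$ by a bounded factor.

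Gaussian integration by parts gives $E[g_j\partial_jf]/\sqrt t=E\partial_j^2f$. For the signs, we use the following consequence of Taylor's theorem, valid for smooth $F$ and $0<s\le1$:

$$\frac{E[\varepsilon_jF(s\varepsilon_j)]}s=EF'(s\varepsilon_j)-\frac{s^2}3EF'''(s\varepsilon_j)+O\Big(\max_{[-s,s]}|F^{(5)}|\Big).$$

Apply it to $\partial_jf$, with $s=\sqrt{1-t}$ and all variables other than $\varepsilon_j$ fixed. The second derivatives cancel, and (4.1) gives

$$J'(t)\ge\Big(\theta-\frac{Ck}{\theta^5}\Big)EQ-\frac{(1-t)\beta^3}3ER\ \ge\ \frac{2\theta}3EQ-\frac{(1-t)\beta^3}3ER,$$

provided $C_0$ is large.

Use Lemma 4.2 conditionally on $\varepsilon$, with $D=\theta^4$. Since $\beta^3D\le\theta$, the total coefficient of $EQ$ is nonnegative. Consequently,

$$J'(t)\ge-\frac Ct\Big(\frac1\theta+\frac{k\ln n}{\theta^5}\Big).$$

For $t\le1/k$, use instead $R\le k$, which gives $J'(t)\ge-k/\theta^3$. Integration yields

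$$J(0)\le J(1)+C(1+\ln k)\Big(\frac1\theta+\frac{k\ln n}{\theta^5}\Big).$$

To bound $J(1)$, it suffices to show that, for all reals $u_1\ge\dots\ge u_n$,

$$2\theta\ln\sum_ie^{u_i/(2\theta)}\le E\max_i(u_i+\eta Z_i)+2\theta ne^{-\eta/(2\theta)} .$$

If $u_1-u_2>\eta$, the left side is at most $u_1+2\theta ne^{-\eta/(2\theta)}$, and the expectation is at least $u_1$. Otherwise the expectation is at least

$$u_1+\eta\,E(Z_2-Z_1-1)_+\ge u_1+\eta/6\ge u_1+2\theta\ln n,$$

which bounds the left side. ∎

The next lemma produces the exponent $\rho$. It allows arbitrary dependence among the earlier scores.

**Lemma 4.4** *Let $n\ge2$ and $0<\alpha<1$, and put $\rho'=\alpha/(2-\alpha)$ and $T'=1+\rho'\ln n$. Let $N_1,\dots,N_n$ be standard normal variables, with any joint law, that are measurable with respect to a $\sigma$-field $\mathcal F$. Suppose that, given $\mathcal F$, $X$ is a Gaussian vector with standard normal coordinates. Then*

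$$E\max_i\big(\sqrt{1-\alpha}\,N_i+\sqrt\alpha\,X_i\big)\le M_n+\frac{C\,T'^3\,n^{-\rho'}}{\sqrt{\ln n}} .$$

**Proof.** We drop the primes and call the maximum $Y$. For bounded $n$, the claim follows from Lemma 2.2(ii), so let $n$ be large.

For $u>0$, put $u_i=(u-\sqrt{1-\alpha}\,N_i)/\sqrt\alpha$. Direct calculation, with $1+\rho=2/(2-\alpha)$, gives

$$E\,\Phi(-u_i)=\Phi(-u),\qquad Ee^{-u_i^2}=\sqrt\rho\,e^{-(1+\rho)u^2/2},\qquad P(u_i<0)\le\frac1ue^{-(1+\rho)u^2/2}.$$

Apply Lemma 2.5 given $\mathcal F$, and then Jensen's inequality. As $e^{-n\Phi(-u)}\ge\Phi(u)^n$, we get

$$P(Y\le u)\ge\Phi(u)^n-3n\Big(\sqrt\rho+\frac1u\Big)e^{-(1+\rho)u^2/2}.\tag{4.5}$$

Define $z>0$ by $n\phi(z)/z=2T$. Since $1\le T\le1+\ln n$ and $n$ is large, $1\le\ln n\le z^2\le2\ln n$. We split the integral

$$EY-M_n=\int_{-\infty}^{\infty}\big(\Phi(u)^n-P(Y\le u)\big)\,du$$

at $z$. Lemma 2.2(i) gives $\Phi(z)^n\le e^{-T}\le n^{-\rho}$. By log-concavity of $\Phi$, the part below $z$ is at most

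$$\Phi(z)^n\int_{-\infty}^ze^{-n\phi(z)(z-u)}du\le\frac{n^{-\rho}}{2Tz}.$$

By (4.5), the part above $z$ is at most

$$3\Big(\sqrt\rho+\frac1z\Big)\frac{n\,e^{-(1+\rho)z^2/2}}z\le\frac{C(\sqrt\rho\,z+1)}z\;T\,\Big(\frac{Tz}n\Big)^\rho .$$

Finally, $\sqrt\rho\,z+1\le C\sqrt T$, $\ T^\rho\le T$, and $z^{2\rho}\le1+\rho z^2\le2T$. ∎

**Proof of Theorem 1.1.** Replacing $k$ by $\min\{k,\ell-\lceil\sqrt\ell\,\rceil\}$ cannot decrease $V_k$, and it lowers $\rho\ln n$ by at most 1. So we may assume that $m=\ell-k\ge\sqrt\ell$. Put

$$\lambda=\ln(n\ell)\le2\ell^{1/100},\qquad\theta=\ell^{3/14},\qquad\eta=12\theta\lambda .$$

These values satisfy the hypotheses of Lemma 4.3 when $\ell\ge\ell_0$.

Take a schedule attaining the maximum in Lemma 2.1. The score $x_i$ of expert $i$ after $m$ terms has the law of $S_m$. Its advice $a_i\in\{-1,1\}^k$ on the last $k$ terms is determined by $\varepsilon_1,\dots,\varepsilon_m$. Applying Lemma 4.3 given these signs, we obtain

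$$2V_k(n,\ell)\le E\max_i\big(x_i+\sqrt{k+\eta^2}\,X_i\big)+C\lambda^2\ell^{-1/14},\qquad X_i=\frac{a_i\cdot g+\eta Z_i}{\sqrt{k+\eta^2}} .$$

Add to each $x_i$ a fresh independent variable $U_i$, uniform on $[-1,1]$. By convexity, this does not decrease the expected maximum. Lemmas 2.3 and 2.2(ii) let us replace $x_i+U_i$ by $\sqrt m\,N_i$, with $N_i$ standard normal, at a cost of at most $C\lambda^6\ell^{-1/4}$.

Now apply Lemma 4.4, with $\mathcal F$ generated by $\varepsilon_1,\dots,\varepsilon_m$ and the $U_i$, and with $\alpha=(k+\eta^2)/(\ell+\eta^2)$. Here $\rho\le\rho'\le\rho+2\eta^2/\ell$, so $T'\le2T$. It follows that

$$2V_k(n,\ell)\le\sqrt{\ell+\eta^2}\,\Big(M_n+\frac{CT^3n^{-\rho}}{\sqrt{\ln n}}\Big)+C\lambda^2\ell^{-1/14}+C\lambda^6\ell^{-1/4}.$$

We have $\eta^2\le\ell$ and

$$\big(\sqrt{\ell+\eta^2}-\sqrt\ell\,\big)M_n\le C\eta^2\sqrt{\lambda/\ell}\le C\lambda^{5/2}\ell^{-1/14}.$$

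Lemma 2.4 replaces $\sqrt\ell\,M_n$ by $2G(n,\ell)$ at a cost of at most $C\lambda^6\ell^{-1/2}$. Since $\frac1{14}-\frac1{40}>\frac1{25}$, each of these additive errors is $O(\ell^{-1/25})$. This proves the theorem. ∎
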